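\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Reducibility of globally forced Riccati arrays with additive heterogeneity:\\ Ott-Antonsen closures, echoes and the cone that separates them}
\author{Claude}
\date{Autonomous unpublished manuscript}


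\begin{abstract}
We determine which additive heterogeneities allow a Riccati array with a simple Lie algebra to have an exact finite-dimensional mean-field model that is valid for every global forcing. If one nonconstant bounded continuous order parameter has such a model, then the characteristic function of the heterogeneity is an exponential polynomial on a certain convex cone. For Hermitian Lie algebras we prove the converse for holomorphic moments on the Shilov boundary, with initial states independent of the parameters. The Ott-Antonsen reduction is the simplest instance. For all other algebras the cone is the whole space, and only arrays with finitely many types of units reduce. This includes complex, quaternionic and octonionic Riccati arrays and the real Kuramoto model on spheres of dimension at least two. In these systems, if the heterogeneity has no atoms, no finite-dimensional model has a smaller worst-case error over all forcings than the best constant prediction.
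\end{abstract}

\maketitle

Large populations of coupled units become tractable when a few order parameters obey closed equations. Two exact results of this kind underlie much of oscillator theory. Watanabe and Strogatz (WS)~\cite{WS} reduced arrays of identical phase oscillators to three variables, the parameters of a M\"obius map~\cite{MMS}. Ott and Antonsen (OA)~\cite{OA} reduced infinite ensembles with Lorentzian frequencies to one complex equation. Its counterpart for quadratic integrate-and-fire (QIF) neurons is the firing-rate model of Montbri\'o, Paz\'o and Roxin~\cite{MPR}.

The reach of the first reduction is now well understood. It extends to complex Riccati arrays~\cite{CM}, to matrices and spheres~\cite{Lohe,LMS}, and to general Lie systems~\cite{MD,Tokunaga}. Much less is known about the second. Cestnik and Martens~\cite{CM} asked about higher number systems and about analogues of the OA reduction. They expected that heterogeneity can be included in the thermodynamic limit, and probably in finite arrays too. Closed equations are known for rational distributions of one parameter~\cite{OA,Klinshov} and for a model on complex spheres~\cite{Tanaka}. On real spheres there is an invariant manifold, but it is infinite dimensional~\cite{CGO}, and finite closure has remained open~\cite{CJM}. For complex Riccati ensembles, Paz\'o and Cestnik~\cite{PC} obtained reduced equations under a sign condition on the forcing and an analyticity assumption.

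In this Letter we find which heterogeneities are reducible, for globally forced arrays
\begin{equation}
\dot x_j=\big(A_j+B(t)\big)\cdot x_j\,,\qquad A_j\in\fg,\quad B(t)\in\fb\,.
\label{eq:array}
\end{equation}
Here $\fg$ is a noncompact simple real Lie algebra with adjoint group $G$. The states lie on a flag manifold $X$ of $G$, and $A\cdot x$ is the vector field of $A$. The forcing ranges over a linear subspace $\fb$ that generates $\fg$. These are our standing assumptions. For $\fg=\mathfrak{sl}(2,\C)$, the space $X$ is the Riemann sphere and \eqref{eq:array} reads
\begin{equation*}
\dot x_j=\big(a_j+a(t)\big)x_j^2+\big(b_j+b(t)\big)x_j+c_j+c(t)\,.
\end{equation*}
Table~\ref{tab} lists other cases. Our results also hold for $\dot x_j=x_j^2+\eta_j+I(t)$ over the reals, complex numbers, quaternions or octonions, when only the current $I$ is forced and it takes arbitrary values in that number system.

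\begin{table}[b]
\caption{Riccati units and their Lie algebras. For quaternions and octonions see~\cite{LTV}.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llc}
Units & $\fg$ & Hermitian\\ \hline
phase oscillators, real QIF & $\mathfrak{sl}(2,\R)$ & yes\\
complex Riccati & $\mathfrak{so}(3,1)$ & no\\
quaternionic Riccati & $\mathfrak{so}(5,1)$ & no\\
octonionic Riccati & $\mathfrak{so}(9,1)$ & no\\
real Kuramoto on $S^n$, $n\ge2$ & $\mathfrak{so}(n+1,1)$ & no\\
complex Kuramoto on $S^{2n-1}$ & $\mathfrak{su}(n,1)$ & yes\\
real $n\times n$ matrices, $n\geq 2$ & $\mathfrak{sl}(2n,\R)$ & no\\
real symmetric matrices & $\mathfrak{sp}(2n,\R)$ & yes\\
Hermitian or unitary matrices & $\mathfrak{su}(n,n)$ & yes\\
\end{tabular}
\end{ruledtabular}
\end{table}

A finite or infinite population is specified by a joint probability law of $(A,x(0))$. We write $\E$ for its average, $g$ for the law of $A$, and $\rho_0$ for the law of $x(0)$. An order parameter is
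\begin{equation}
Z(t)=\E f(x(t))\,,
\end{equation}
where $f$ is continuous on the compact space $X$. A \emph{model of dimension $d$} is a system
\begin{equation}
\dot z=F(z,B(t),t)\,,\quad z(0)=z_0\in\R^d,\quad \hat Z=H(z,t)\,,
\label{eq:model}
\end{equation}
with $F$ continuous and locally Lipschitz in $z$, whose solutions exist for all piecewise constant forcings. The function $H$ is arbitrary, and $F,H,z_0$ may depend on the population and on $f$. The model is \emph{exact} if $\hat Z=Z$ for all these forcings. The WS and OA equations are exact in this sense, which is why any mean-field coupling can be inserted into them.

The answer involves a cone. Let $\ip{\cdot}{\cdot}$ be minus the Killing form, and let $\fg=\fk\oplus\fp$ be a Cartan decomposition, so that $\fk$ consists of the rigid rotations. The algebra is \emph{Hermitian} if $\fk$ has a nonzero center. That center is then spanned by one element $J$, which generalizes the uniform phase shift. In this case put
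\begin{equation}
\cone=\{E\in\fg:\ \ip{\Ad_\gamma J}{E}\ge0\ \text{ for all }\gamma\in G\}\,,
\end{equation}
and otherwise put $\cone=\{0\}$. Let $\cone^*$ be the dual cone, consisting of all $Y$ with $\ip YE\geq0$ for every $E\in\cone$. For phase oscillators, $\cone$ consists of the fields that are nonnegative on the whole circle. For any Hermitian algebra, the unit disk and circle are replaced by a bounded symmetric domain $D$ and its Shilov boundary~\cite{Helgason,KW}. This boundary is the state space in each Hermitian row of Table~\ref{tab}.

The criterion is that the characteristic function of $g$ be an exponential polynomial on the dual cone:
\begin{equation}
\hat g(Y):=\E\, e^{\ii\ip YA}=\sum_{m=1}^M q_m(Y)\,e^{\ii\ip Y{\zeta_m}},\quad Y\in\cone^*,
\label{eq:criterion}
\end{equation}
with polynomials $q_m$ and points $\zeta_m$ of the complexification $\fg_\C$.

\begin{theorem}\label{thm:main}
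Consider an array \eqref{eq:array} with any law $g$.

(a) If for some initial state and some nonconstant continuous $f$ there is an exact model of finite dimension, then \eqref{eq:criterion} holds. If $g$ consists of $n$ atoms, the dimension is at least $n$.

(b) If $\fg$ is not Hermitian, then \eqref{eq:criterion} holds if and only if $g$ has finite support. In that case every order parameter has an exact model.

(c) Let $\fg$ be Hermitian, $X$ the Shilov boundary, $f$ a holomorphic polynomial, and $x(0)$ independent of $A$. If \eqref{eq:criterion} holds, there is an exact model, given by
\begin{subequations}\label{eq:reduced}
\begin{align}
\dot W_\zeta&=\big(\zeta+B(t)\big)W_\zeta\,,\qquad W_\zeta(0)=1\,,\label{eq:W}\\
Z&=\sum_{m=1}^M q_m(-\ii\partial_\zeta)\int f(W_\zeta\, x)\,d\rho_0(x)\Big|_{\zeta=\zeta_m}.\label{eq:Z}
\end{align}
\end{subequations}
Its variables are the matrices $W_\zeta$ and their $\zeta$-derivatives up to order $\deg q_m$, taken at the points $\zeta_m$.
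\end{theorem}

Here $q(-\ii\partial_\zeta)$ is the differential operator that multiplies $e^{\ii\ip Y\zeta}$ by $q(Y)$. Thus every array \eqref{eq:array} of identical units has a WS reduction, while an OA reduction requires a Hermitian algebra. Part (a) assumes no ansatz, no analyticity and no particular form of the reduced equations. All proofs are in the Supplemental Material below.

{\it Choosing the heterogeneity. }
Let $\fg$ be Hermitian. Take $E_1,\dots,E_r\in\cone$ and independent standard Lorentzian variables $\eta_k$. Then $A=A_0+\sum_k\eta_kE_k$ satisfies \eqref{eq:criterion} with the single point $\zeta=A_0+\ii\sum_kE_k$. If $\rho_0$ is uniform, the mean value property turns \eqref{eq:reduced} into one Riccati equation for the centroid $Z_1=\E x$,
\begin{equation}
\dot Z_1=\big(\zeta+B(t)\big)\cdot Z_1\,,\qquad Z_1(0)=0\,.
\label{eq:OA}
\end{equation}
The cone $\cone$ spans $\fg$, so all coefficients can be heterogeneous at once. Moreover, \eqref{eq:criterion} does not constrain $\hat g$ outside $\pm\cone^*$. With two or more parameters this admits laws that are far from rational, as Example (I) shows.

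{\it Echoes outside the cone. }
The obstruction in the remaining directions has a simple origin. The map $x\mapsto-x$ reverses the flow of $\dot x=x^2+\eta$ for all $\eta$ at once. On the real line this map changes the orientation, and no forcing can produce it. In the complex plane it is a rotation, which a short pulse can carry out. The population then rephases, as in Hahn's spin echo~\cite{Hahn}, and information that had been lost to dephasing returns to the mean field. A finite set of variables cannot store all of it.

This mechanism excludes approximate models too. Let $\tau_d$ be the mass of $g$ that remains when its $d$ heaviest atoms are removed. In particular $\tau_d=1$ if $g$ has no atoms. Write $\osc f=\max f-\min f$.

\begin{theorem}\label{thm:echo}
Let $g$ be carried by an affine subspace $A_0+\fh$ with $\fh\cap\cone=\{0\}$. This is no restriction if $\fg$ is not Hermitian. For every initial state, every real continuous $f$ and every model of dimension $d$,
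\begin{equation}
\sup_{B,\,t}\,|Z(t)-\hat Z(t)|\ \ge\ \tfrac14\,\tau_d\,\osc f\,.
\label{eq:error}
\end{equation}
For $\fg=\mathfrak{so}(n+1,1)$ acting on $S^n$, the constant $\frac14$ can be replaced by $\frac12$.
\end{theorem}

On spheres, and for laws without atoms, the bound is sharp: it is attained by the constant $\hat Z=(\max f+\min f)/2$. The proof uses strong pulses. Exactness, however, is not restored by keeping the forcing weak.

\begin{theorem}\label{thm:weak}
Let $f$ be nonconstant and real analytic on $X$, and let the $\fp$-component of $A$ be bounded. If a finite-dimensional model reproduces $Z$ for all piecewise constant forcings with $|B(t)|\le\varepsilon_0$, for some $\varepsilon_0>0$, then \eqref{eq:criterion} holds.
\end{theorem}

The hypothesis on $A$ covers all bounded heterogeneities and all laws of natural rotations.

{\it Special case of finite arrays. }
An array with $n$ distinct values of $A_j$ can be split into $n$ identical subarrays, each with its own WS variables~\cite{PR}. By Theorem~\ref{thm:main}(a), no arrangement of the values improves on this by more than a constant factor. For additive heterogeneity this answers the question about finite arrays raised in~\cite{CM}. If $\fg$ is not Hermitian and all $N$ units differ, \eqref{eq:error} holds with $\tau_d=1-d/N$ for $d\le N$.

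{\it Examples. }
We apply the criterion to three systems: (I) phase oscillators with two heterogeneous parameters, (II) QIF neurons over different number systems, and (III) Kuramoto models on spheres.

{\it Example (I): phase oscillators with random pinning.}
Consider
\begin{equation}
\dot\varphi_j=\omega_j+\beta_j\sin\varphi_j+2\,\mathrm{Im}\big[h(t)e^{-\ii\varphi_j}\big]\,.
\end{equation}
Condition \eqref{eq:criterion} says that $\E e^{\ii(t\omega+s\beta)}$ is an exponential polynomial on the wedge $t\ge|s|$. Suppose first that $\omega$ and $\beta$ are independent. Since the wedge reaches every $s$, the characteristic function of $\beta$ must be an exponential polynomial on the whole line. So $\beta$ can take only finitely many values, whatever the law of $\omega$.

Correlations change this. Let $\omega$ be standard Lorentzian, let $\xi$ be a uniform angle, and let $r$ have any law on $[0,1]$, all independent. Put $\beta=r(\cos\xi+\omega\sin\xi)$. On the wedge,
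\begin{equation*}
\E e^{\ii(t\omega+s\beta)}=e^{-t}\,\E\exp\big(\ii sre^{\ii\xi}\big)=e^{-t}.
\end{equation*}
Starting from independent uniform phases, every population in this infinite-dimensional family obeys $\dot Z_1=-Z_1+h-\bar hZ_1^2$. The pinning is invisible in the mean field.

{\it Example (II): QIF neurons over number systems.}
For real neurons $\dot x_j=x_j^2+\eta_j+I(t)$, the direction of $\eta$ lies on the boundary of $\cone$. The criterion asks that $\E e^{\ii t\eta}$ be an exponential polynomial for $t\geq0$. This singles out the familiar rational densities, together with finitely many atoms. For complex, quaternionic or octonionic neurons, $\cone=\{0\}$. No law of $\eta$ with infinite support is then reducible, not even a Lorentzian on the real axis. In particular, the sign condition in~\cite{PC} cannot be removed by adding variables, if the model is to describe the distribution of states. We make no claim about forcings that respect this condition, or about the unbounded observable $f(x)=x$ alone.

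{\it Example (III): Kuramoto models on spheres.}
The real model on $S^n$, $n\geq2$, is~\cite{CGO,LMS}
\begin{equation}
\dot x_j=\Omega_jx_j+h(t)-\big(h(t)^{\mathsf T} x_j\big)x_j\,,
\end{equation}
with antisymmetric matrices $\Omega_j$. Let $Z$ be a component of the centroid. If the law of $\Omega$ has no atoms, every finite-dimensional model has worst-case error at least $1$, the error of the guess $\hat Z=0$. By Theorem~\ref{thm:weak}, no law with infinite support has an exact model even for arbitrarily weak $h$. In contrast, the complex model $\dot x_j=\ii\omega_jx_j+h-(h^\dagger x_j)x_j$ on $S^{2n-1}$ is heterogeneous along $J$, and Lorentzian frequencies give \eqref{eq:OA}, cf.~\cite{Tanaka}. It was suggested in~\cite{CJM} that the OA result might extend to both models on odd-dimensional spheres. For reductions valid under forcing, the two models have opposite answers.

{\it Discussion.}
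For arrays \eqref{eq:array}, reducibility is decided by the characteristic function on one cone. Inside $\cone$ the heterogeneity drives every unit in a direction that no forcing can undo, and averaging over it can amount to a complex shift of the parameters. In a subspace that avoids $\cone$, dephasing is reversible and the population retains an unlimited memory.

Several ingredients are classical. Invariant cones and the associated complex semigroups are due to Vinberg, Paneitz and Ol'shanskii~\cite{cones}. We use Lie saturation~\cite{JK}, averaging over pulses~\cite{VKL}, and the polynomial method of ensemble control~\cite{LK,ABS}. The Borsuk-Ulam theorem enters as in the theory of nonlinear widths~\cite{DHM}, and the step to \eqref{eq:criterion} is modeled on Kronecker's theorem on Hankel matrices. Equations \eqref{eq:reduced} extend the residue calculation of~\cite{OA} and its version for general initial states~\cite{CP}. Kuramoto models on bounded symmetric domains were introduced in~\cite{domains}. The uniqueness theorem of~\cite{BT} is complementary to ours: it concerns invariant families of state densities, whereas \eqref{eq:criterion} concerns the parameters.

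Three questions lie outside our results. (A) The units may also differ in how strongly they feel the forcing. (B) The forcing may be restricted in sign, or tied to one autonomous coupling. Our lower bounds do not exclude low-dimensional attractors of a particular coupled system. (C) Algebras that are not simple behave differently. For instance, linear units with heterogeneous constant inputs have exact models for every law.

\begin{thebibliography}{99}
\bibitem{WS} S. Watanabe and S. H. Strogatz, Phys. Rev. Lett. {\bf 70}, 2391 (1993).
\bibitem{MMS} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos {\bf 19}, 043104 (2009).
\bibitem{OA} E. Ott and T. M. Antonsen, Chaos {\bf 18}, 037113 (2008).
\bibitem{MPR} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X {\bf 5}, 021028 (2015).
\bibitem{CM} R. Cestnik and E. A. Martens, Phys. Rev. Lett. {\bf 132}, 057201 (2024).
\bibitem{Lohe} M. A. Lohe, J. Math. Phys. {\bf 60}, 072701 (2019).
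\bibitem{LMS} M. Lipton, R. Mirollo, and S. H. Strogatz, Chaos {\bf 31}, 093113 (2021).
\bibitem{MD} E. A. Martens and S. Dharmavaram, arXiv:2607.12210.
\bibitem{Tokunaga} K. Tokunaga, arXiv:2610.28715.
\bibitem{Klinshov} V. Klinshov, S. Kirillov, and V. Nekorkin, Phys. Rev. E {\bf 103}, L040302 (2021).
\bibitem{Tanaka} T. Tanaka, New J. Phys. {\bf 16}, 023016 (2014).
\bibitem{CGO} S. Chandra, M. Girvan, and E. Ott, Chaos {\bf 29}, 053107 (2019).
\bibitem{CJM} A. Crnki\'c, V. Ja\'cimovi\'c, and M. Markovi\'c, arXiv:2110.14719.
\bibitem{PC} D. Paz\'o and R. Cestnik, Phys. Rev. E {\bf 111}, L052201 (2025).
\bibitem{LTV} J. de Lucas, M. Tobolski, and S. Vilari\~no, J. Math. Anal. Appl. {\bf 440}, 394 (2016).
\bibitem{Helgason} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces} (Academic Press, 1978), Chaps. VI and VIII.
\bibitem{KW} A. Kor\'anyi and J. A. Wolf, Ann. Math. {\bf 81}, 265 (1965).
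\bibitem{Hahn} E. L. Hahn, Phys. Rev. {\bf 80}, 580 (1950).
\bibitem{PR} A. Pikovsky and M. Rosenblum, Phys. Rev. Lett. {\bf 101}, 264103 (2008).
\bibitem{cones} E. B. Vinberg, Funct. Anal. Appl. {\bf 14}, 1 (1980); S. M. Paneitz, J. Funct. Anal. {\bf 43}, 313 (1981); G. I. Ol'shanskii, Funct. Anal. Appl. {\bf 15}, 275 (1981).
\bibitem{JK} V. Jurdjevic and I. Kupka, Ann. Inst. Fourier {\bf 31}(4), 151 (1981).
\bibitem{VKL} L. Viola, E. Knill, and S. Lloyd, Phys. Rev. Lett. {\bf 82}, 2417 (1999).
\bibitem{LK} J.-S. Li and N. Khaneja, Phys. Rev. A {\bf 73}, 030302(R) (2006).
\bibitem{ABS} A. Agrachev, Yu. Baryshnikov, and A. Sarychev, arXiv:1603.07133; J.-S. Li and W. Zhang, arXiv:2008.03243.
\bibitem{DHM} R. A. DeVore, R. Howard, and C. Micchelli, Manuscripta Math. {\bf 63}, 469 (1989).
\bibitem{CP} R. Cestnik and A. Pikovsky, Chaos {\bf 32}, 113126 (2022).
\bibitem{domains} M. Olshanetsky, arXiv:2411.06829; see also M. Novaes and M. A. M. de Aguiar, arXiv:2408.04035.
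\bibitem{BT} H. Berry and L. Trujillo, arXiv:2605.23669.
\bibitem{Furstenberg} H. Furstenberg, Ann. Math. {\bf 77}, 335 (1963).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\large\bf Supplemental Material}\end{center}

\section*{S1. Standard facts}

We regard $\fg$ and $G$ as matrices through the adjoint representation. Then $x(t)=W_A(t)x(0)$, with $W_A$ as in \eqref{eq:W}. The group $G$ is connected, so each of its elements is a product of exponentials. Since $\fg$ is simple, $[\fg,\fg]=\fg$ and every nonzero adjoint orbit spans $\fg$. We use the following facts.

\smallskip
(F1)~\cite{Helgason} The form $\ip\cdot\cdot$ is $G$-invariant, positive on $\fk$ and negative on $\fp$, and $[\fp,\fp]=\fk$. The subgroup $K$ with Lie algebra $\fk$ is compact, and $G=e^{\fp}K$. The $K$-fixed vectors of $\fg$ form the center of $\fk$. Hence
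\begin{equation}
\int_K\Ad_kY\,dk=\frac{\ip JY}{\ip JJ}\,J\quad\text{if $\fg$ is Hermitian,}\qquad \int_K\Ad_kY\,dk=0\quad\text{otherwise.}
\label{eq:avg}
\end{equation}
Changing the sign of the form on $\fp$ gives an inner product in which $\ad\fk$ is antisymmetric and $\ad\fp$ is symmetric.

\smallskip
(F2)~\cite{Furstenberg} A flag manifold $X$, that is, the quotient of $G$ by a proper parabolic subgroup, is compact and real analytic. For every probability measure $\rho$ on $X$ and every $x\in X$ there are $\gamma_n\in G$ such that $\gamma_n\rho$ converges weakly to the point mass at $x$.

\smallskip
(F3)~\cite{Helgason,KW} In the Hermitian case, normalize $J$ so that $\ad J=\pm\ii$ on the two summands of $\fp_\C=\fp^+\oplus\fp^-$. Then $e^{2\pi J}=1$. The complex group $G_\C$ acts holomorphically on a compact manifold that contains $\fp^+$ as an open set. The orbit $D=G\,0\cong G/K$ is a bounded domain in $\fp^+$, on which $e^{sJ}$ acts as multiplication by $e^{\ii s}$. The form $-\ip\cdot\cdot$ on $\fp\cong T_0D$ defines a complete invariant metric, and the complex structure on $T_0D$ is $\ad J$. The Shilov boundary of $D$ is a flag manifold contained in $\overline D$.

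\smallskip
In the Hermitian case, the bipolar theorem shows that $\cone^*$ is the closed convex cone generated by $\Ad_GJ$. Also $J\in\cone$, because $e^{\ad P}$ is positive definite for $P\in\fp$. Both cones are therefore invariant and nonzero, so they span $\fg$ and have interior points.

\section*{S2. Fields that the forcing can imitate}

Fix a compact set $S\subset\fg$ and a compact parameter space $\Theta$, which will be a sphere or a point. A \emph{pulse family} consists of fixed durations $t_1,\dots,t_r>0$ and continuous maps $b_1,\dots,b_r:\Theta\to\fb$. Its propagator is
\[
(\theta,A)\longmapsto e^{t_r(A+b_r(\theta))}\cdots e^{t_1(A+b_1(\theta))}.
\]
Call a continuous map $\Theta\times S\to G$ \emph{reachable} if it is a uniform limit of propagators. Products and uniform limits of reachable maps are reachable. Let $\cL$ be the set of continuous $V:\Theta\times S\to\fg$ such that $e^{tV}$ is reachable for all $t>0$, and let $\cE=\cL\cap(-\cL)$. We denote such functions by their value at $(\theta,A)$.

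\begin{lemma}\label{lem:sat}
(i) $\cL$ is a closed convex cone, $\cE$ is a closed real Lie algebra, and $\Ad_{e^V}\cL=\cL$ for $V\in\cE$.

(ii) $s(\theta)Y\in\cE$ for all $Y\in\fg$ and all continuous real $s$. Moreover $\Ad_\gamma A\in\cL$ for all $\gamma\in G$.

(iii) If $\fg$ is Hermitian, then $\ip YA J\in\cL$ for all $Y\in\cone^*$.
\end{lemma}

\begin{proof}
(i) Closedness and invariance under positive multiples are clear. The rest follows from
\[
e^{V+V'}=\lim_{n\to\infty}\big(e^{V/n}e^{V'/n}\big)^n,\qquad
e^{[V,V']}=\lim_{n\to\infty}\big(e^{V/n}e^{V'/n}e^{-V/n}e^{-V'/n}\big)^{n^2},\qquad
e^{\Ad_{e^V}V'}=e^Ve^{V'}e^{-V},
\]
which hold in the Banach algebra of continuous matrix functions on $\Theta\times S$.

(ii) For continuous $b:\Theta\to\fb$ we have $(A\pm nb(\theta))/n\in\cL$. Letting $n\to\infty$ gives $b(\theta)\in\cE$. As $\fb$ generates $\fg$, all constants belong to $\cE$. For fixed $s$, the $Y$ with $s(\theta)Y\in\cE$ then form an ideal that contains $\fb$, and this ideal is $\fg$. The last claim follows from $A\in\cL$ and (i).

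(iii) Average $\Ad_{k\gamma}A$ over $k\in K$. By \eqref{eq:avg}, $\ip{\Ad_{\gamma^{-1}}J}{A}J\in\cL$. Now take positive combinations and limits.
\end{proof}

{\it Forcing by a current alone.} The assumption that $\fb$ generates $\fg$ is used only to show that the constants belong to $\cE$. We verify this directly for $\dot x=x^2+\eta+I(t)$ over the four number systems. The translations $c$ lie in $\cE$ as above. Conjugating by them gives $[(x+nc)^2+\eta-n^2c^2]/n\in\cL$, and therefore $cx+xc\in\cE$ for every $c$. This includes the dilations. Conjugating by those gives $(nx^2+\eta/n)/n\in\cL$, so $x^2\in\cL$. The flow of $x^2+1\in\cL$ is periodic, so $x^2+1\in\cE$ and $x^2\in\cE$. The bracket of $x^2$ with $cx+xc$ is $\pm2xcx$. Finally, the fields $c$ and $xcx$ generate the M\"obius algebra $\fg$.

\begin{lemma}[Echo]\label{lem:echo}
If a linear subspace $\fh$ satisfies $\fh\cap\cone=\{0\}$, there are finitely many $w_i\geq0$ and $\gamma_i\in G$ with $\sum_iw_i\Ad_{\gamma_i}E=-E$ for all $E\in\fh$.
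\end{lemma}

\begin{proof}
Let $\mathcal W\subset\operatorname{Hom}(\fh,\fg)$ be the convex cone generated by the maps $\Ad_\gamma|_\fh$. Let $\lambda(T)=\sum_i\ip{Y_i}{TE_i}$, with $E_i\in\fh$, be any linear functional that is nonnegative on $\mathcal W$. If $\fg$ is not Hermitian, \eqref{eq:avg} gives $\int_K\lambda(\Ad_{k\gamma})\,dk=0$ for all $\gamma$. If it is Hermitian, then
\[
0\le\int_K\lambda(\Ad_{k\gamma})\,dk=\ip J{\Ad_\gamma E},\qquad E=\sum_i\frac{\ip{Y_i}J}{\ip JJ}E_i\in\fh .
\]
So $E\in\fh\cap\cone=\{0\}$, and the integral vanishes again. The integrand is continuous and nonnegative, hence $\lambda(\Ad_\gamma)=0$ for all $\gamma$. By the separation theorem, $\mathcal W$ is dense in its linear span. A dense convex subset of a finite-dimensional space is the whole space. Thus $\mathcal W$ contains the negative of the inclusion $\fh\to\fg$.
\end{proof}

Put $\F=\C$ if $\fg$ is a complex Lie algebra viewed as a real one, and $\F=\R$ otherwise. A \emph{box} is a closed square in $\C$ or a closed bounded interval in $\R$.

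\begin{lemma}[Independent steering]\label{lem:cells}
Let $\fh\cap\cone=\{0\}$, let $\ell:\fg\to\F$ be $\F$-linear, and let $Q_1,\dots,Q_n$ be disjoint boxes. Let $S$ be the union of compact cells $S_k\subset(A_0+\fh)\cap\ell^{-1}(Q_k)$. If each $\Gamma_k(\theta)$ is a finite product of factors $e^{s(\theta)Y}$, then the map equal to $\Gamma_k(\theta)$ on $\Theta\times S_k$ is reachable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:echo}, $\sum_iw_i\Ad_{\gamma_i}A$ differs from $-A$ by a constant on $S$. Hence $A\in\cE$, and so $\Ad_\gamma A\in\cE$ for all $\gamma$. The adjoint representation is irreducible over $\R$, and its commutant is $\F$. By the Jacobson density theorem, the real span of the $\Ad_\gamma$ consists of all $\F$-linear maps of $\fg$. In particular $\ell(A)Y\in\cE$ for all $Y\in\fg$.

Since $[\ell^mY,\ell Y']=\ell^{m+1}[Y,Y']$ and $[\fg,\fg]=\fg$, we obtain $p(\ell(A))Y\in\cE$ for every polynomial $p$ over $\F$. By the theorem of Weierstrass or of Runge, the indicator of $Q_k$ is a uniform limit of polynomials on $Q_1\cup\dots\cup Q_n$. So $1_{S_k}(A)Y\in\cE$. Bracketing with $s(\theta)Y'$ gives $s(\theta)1_{S_k}(A)Y\in\cE$ for all $Y$. The required map is a product of exponentials of these functions.
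\end{proof}

\section*{S3. Proof of Theorem~\ref{thm:echo}}

We compare experiments with two stages. The \emph{preparation} is a pulse family indexed by $\theta$ in the $d$-sphere $\Theta\subset\R^{d+1}$. It is followed by a \emph{readout}, which is a single piecewise constant forcing of finite duration. Let $Z(\theta,R)$ be the order parameter at the end of the readout $R$.

The state of a model of dimension $d$ at the end of the preparation depends continuously on $\theta$. By the Borsuk-Ulam theorem, it is the same at some pair $\pm\theta$. For this pair,
\begin{equation}
\hat Z(\theta,R)=\hat Z(-\theta,R)\qquad\text{for every readout }R.
\label{eq:BU}
\end{equation}
We construct a preparation for which the true population distinguishes every antipodal pair. We may assume that $f$ is nonconstant. Fix $\varepsilon>0$. The constants in $O(\varepsilon)$ depend only on $\max|f|$.

{\it Cells.} Let $A,A'$ be independent with law $g$. By Fubini's theorem, almost every $\F$-linear $\ell$ gives probability zero to the event that $A\neq A'$ and $\ell(A)=\ell(A')$. Fix such an $\ell$. The law of $\ell(A)$ then has the same atomic masses as $g$. Take a grid in $\F$ whose boundaries carry no mass. As its mesh tends to zero, the largest mass of $d$ grid boxes tends to $1-\tau_d$. Keep finitely many boxes of a fine grid, shrink them slightly, and intersect their preimages in $A_0+\fh$ with a large ball. This gives cells $S_1,\dots,S_n$ as in Lemma~\ref{lem:cells}. Their total mass exceeds $1-\varepsilon$, and any $d$ of them have mass less than $1-\tau_d+\varepsilon$.

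{\it Group elements.} Let $f$ attain its maximum at $x_+$ and its minimum at $x_-$. Choose a path $\Gamma(s)=\prod_ie^{sY_i}$, $0\le s\le1$, with $\Gamma(1)x_-=x_+$. For $\sigma\in G$ put
\[
\kappa=f(x_+)-f(x_-)-f(\sigma x_+)+f(\sigma x_-).
\]
By (F2), some $\sigma$ brings $x_+$ and $x_-$ so close together that $\kappa\geq\osc f-\varepsilon$. On a sphere we take instead an orientation-preserving M\"obius map that exchanges them, which gives $\kappa=2\osc f$. Again by (F2), there is $\gamma\in G$ with
\[
\E\,\sup_{U}\big|f(U\gamma\,x(0))-f(Ux_-)\big|<\varepsilon,
\]
where $U$ ranges over the compact set of all $\Gamma(s)$ and $\sigma\Gamma(s)$.

{\it Preparation and readouts.} The polynomial $p_\theta(k)=\sum_{i=0}^d\theta_ik^i$ has at most $d$ zeros. By compactness of $\Theta$, there is $\delta>0$ such that, for every $\theta$, at most $d$ of the indices $k=1,\dots,n$ satisfy $|p_\theta(k)|<\delta$. Call the remaining cells \emph{good} for $\theta$. They have total mass at least $\tau_d-2\varepsilon$. Let $s_k(\theta)$ be $\frac12+p_\theta(k)/(2\delta)$, truncated to $[0,1]$. On a good cell, $\{s_k(\theta),s_k(-\theta)\}=\{0,1\}$.

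By Lemma~\ref{lem:cells}, the map equal to $\Gamma(s_k(\theta))\gamma$ on $S_k$ is reachable. So are the $2^n$ maps that equal either $1$ or $\sigma$ on each cell. Approximate the first by a preparation and the others by readouts. If the approximations are close enough, then for all $\theta$ and all these readouts
\[
Z(\theta,R)=\sum_k g(S_k)\,f\big(R_k\Gamma(s_k(\theta))x_-\big)+O(\varepsilon),\qquad R_k\in\{1,\sigma\}.
\]
Given $\theta$, choose two of the readouts, $R$ and $R'$, as follows. On good cells with $s_k(\theta)=1$ let $(R_k,R_k')=(1,\sigma)$. On good cells with $s_k(\theta)=0$ let $(R_k,R_k')=(\sigma,1)$. On the other cells let $R_k=R_k'=1$. In the following combination, each good cell contributes $\kappa\,g(S_k)$ and each other cell contributes zero:
\begin{equation}
Z(\theta,R)-Z(-\theta,R)-Z(\theta,R')+Z(-\theta,R')\ \ge\ \kappa\,\tau_d-O(\varepsilon).
\label{eq:four}
\end{equation}
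For the pair in \eqref{eq:BU}, the same combination of $\hat Z$ vanishes. One of the four predictions is therefore wrong by at least $\kappa\tau_d/4-O(\varepsilon)$. Letting $\varepsilon\to0$ proves the theorem. \qed

\section*{S4. Proof of Theorem~\ref{thm:main}(a) and (b)}

For part (a) we may take $f$ real, by passing to its real or imaginary part. By \eqref{eq:BU}, an exact model of dimension $d$ implies the following property of the population. It is the only consequence of exactness that we use.

\begin{quote}
$(\mathrm P_d)$ For every preparation indexed by a $d$-sphere and every finite set of readouts, there is $\theta$ such that $Z(\theta,R)=Z(-\theta,R)$ for all $R$ in the set.
\end{quote}

{\it The non-Hermitian case.} Property $(\mathrm P_d)$ and \eqref{eq:four} give $\tau_d=0$. Thus $g$ consists of at most $d$ atoms, and \eqref{eq:criterion} holds. Conversely, suppose \eqref{eq:criterion} holds on $\cone^*=\fg$. In each coordinate, $\hat g$ is then annihilated by a nonzero ordinary differential operator with constant coefficients. After Fourier transformation, each coordinate of $A$ is almost surely a root of a fixed nonzero polynomial. So $g$ has finite support. In that case the matrices $W_A$, one for each atom, form an exact model of every order parameter. This proves (b), and (a) for these algebras.

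From now on $\fg$ is Hermitian and $(\mathrm P_d)$ holds.

{\it Step 1: a convenient observable.} Let $\mathcal F\subset C(X)$ be the closed complex span of the functions $f\circ\gamma$, $\gamma\in G$. It is invariant under $G$ and under complex conjugation. Averaging $f\circ\gamma$ against a smooth approximate identity on $G$ gives a smooth nonconstant element of $\mathcal F$. Not all of its translates are invariant under the circle $e^{sJ}$, because the conjugates of $J$ span $\fg$. Taking a Fourier component along this circle, we obtain a smooth $u\in\mathcal F$, $u\not\equiv0$, and an integer $\nu\ge1$ with
\[
u(e^{sJ}x)=e^{\ii\nu s}u(x).
\]
Since $J\in[\fp,\fp]$, the fields in $\fp$ do not all annihilate $u$. Fix $x_*\in X$ such that $L(P)=\frac{d}{ds}u(e^{sP}x_*)|_{s=0}$ is not identically zero on $\fp$. Its complex-linear extension is nonzero on $\fp^+$ or on $\fp^-$.

{\it Step 2: an ideal experiment.} Fix $v\in\cone^*$ and $\delta>0$, and put $\alpha=\delta\ip vA$. For $\theta=(P_0,\dots,P_d)\in\fp^{d+1}$ and $Y\in\cone^*$ define
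\[
U_\theta=e^{P_d}e^{\alpha J}e^{P_{d-1}}\cdots e^{\alpha J}e^{P_0},\qquad
\Psi_Y(\theta)=\E\,u\big(e^{\ip YAJ/\nu}U_\theta x_*\big)=\E\big[e^{\ii\ip YA}u(U_\theta x_*)\big].
\]
The parameter $A$ enters only through the compact circle $e^{sJ}$. Hence $\Psi_Y$ is smooth in $\theta$, without any moment assumption on $g$.

Let $\Theta$ be a sphere centered at $0$ in a $(d+1)$-dimensional subspace of $\fp^{d+1}$, and let $Y_1,\dots,Y_r\in\cone^*$. We claim that
\begin{equation}
\text{some }\theta\in\Theta\text{ satisfies }\Psi_{Y_j}(\theta)=\Psi_{Y_j}(-\theta)\text{ for all }j.
\label{eq:ideal}
\end{equation}
Given $\varepsilon>0$, approximate $u$ uniformly within $\varepsilon$ by a finite sum $\sum_ic_if\circ\gamma_i$. Choose a compact $S$ with $g(S)>1-\varepsilon$. The elements $e^{\ip{Y_j}AJ/\nu}U_\theta$ lie in one compact subset of $G$. By (F2) there is therefore $\gamma$ such that replacing $x_*$ by $\gamma x(0)$ changes each $\Psi_{Y_j}$ by less than $\varepsilon$ on $\Theta$. By Lemma~\ref{lem:sat}, the maps $U_\theta\gamma$ and $\gamma_ie^{\ip{Y_j}AJ/\nu}$ are reachable on $S$. Approximating them gives a preparation and readouts $R_{ij}$ with
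\[
\sum_ic_iZ(\theta,R_{ij})=\Psi_{Y_j}(\theta)+O(\varepsilon)
\]
uniformly on $\Theta$, with a constant that depends only on $\max|u|$. Now $(\mathrm P_d)$ gives \eqref{eq:ideal} up to $O(\varepsilon)$. Compactness of $\Theta$ proves the claim.

{\it Step 3: a rank bound.} The derivative of $(\Psi_{Y_1},\dots,\Psi_{Y_r})$ at $\theta=0$ has real rank at most $d$. Otherwise it would be injective on a subspace of dimension $d+1$, and \eqref{eq:ideal} would fail on a small sphere in that subspace. The complex span of its range thus has complex dimension at most $d$.

We compute this derivative. If $P_k=P$ and all other entries of $\theta$ vanish, then $U_\theta=e^{d\alpha J}\exp(e^{-k\alpha\ad J}P)$. The derivative of $u(U_\theta x_*)$ in this direction is $e^{\ii\nu d\alpha}L(e^{-k\alpha\ad J}P)$. Extend it complex linearly to a vector $P\in\fp^\pm$ with $L(P)\ne0$. The corresponding derivative of $\Psi_Y$ is
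\[
L(P)\ \hat g\big(Y+(\nu d\mp k)\delta v\big),\qquad k=0,\dots,d.
\]
By the rank bound, these $d+1$ functions of $Y$ are linearly dependent on every finite subset of $\cone^*$. They are hence linearly dependent on $\cone^*$.

{\it Step 4: differential equations for $\hat g$.} Let $T_\delta$ be translation by $\delta v$. The numbers $\nu d\mp k$ are $d+1$ consecutive nonnegative integers, the least of which is at most $\nu d$. So there is a nonzero polynomial $p_\delta$ of degree at most $d$ with
\[
p_\delta\Big(\frac{T_\delta-1}{\delta}\Big)\hat g=0\qquad\text{on }\nu d\delta v+\cone^*.
\]
Normalize its coefficient vector to length one, and let $\delta\to0$ along a sequence on which it converges. The limit $p_v$ is nonzero, has degree at most $d$, and satisfies $p_v(\partial_v)\hat g=0$ in the sense of distributions on the interior of $\cone^*$.

Apply this to a basis of $\fg$ contained in $\cone^*$. In the corresponding coordinates, $\hat g$ solves an ordinary differential equation with constant coefficients in each variable. On a coordinate box, the smooth solutions of this system form the tensor product of the one-variable solution spaces. This space is finite dimensional, so mollification shows that it also contains all distributional solutions. Thus $\hat g$ is locally an exponential polynomial. The interior of $\cone^*$ is connected, so $\hat g$ is a single exponential polynomial there, and by continuity on all of $\cone^*$. This is \eqref{eq:criterion}.

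Finally, let $g$ consist of $n$ atoms $A_1,\dots,A_n$. Choose $v\in\cone^*$ for which the numbers $\ip v{A_j}$ are distinct. Distinct exponentials are linearly independent on open sets, so $p_v(\ii\ip v{A_j})=0$ for all $j$. Hence $n\le d$. \qed

\section*{S5. Proof of Theorem~\ref{thm:main}(c)}

{\it Step 1: complex parameters in the cone preserve the domain.} This is Ol'shanskii's compression property~\cite{cones}, and we include a short proof. For $E\in\fg$ define a function on $D$ by $\Lambda_E(\gamma\,0)=\ip{\Ad_\gamma J}E$. At the origin and for $P\in\fp$,
\[
d\Lambda_E(P)=\ip{[P,J]}E=\ip P{[J,E_\fp]}.
\]
By (F3), this says that $-\operatorname{grad}\Lambda_E=\ii\,(E\cdot x)$ at $x=0$. The same identity holds on all of $D$, because $\Lambda_E(\gamma x)=\Lambda_{\Ad_\gamma^{-1}E}(x)$ and $G$ acts by holomorphic isometries.

If $E\in\cone$, then $\Lambda_E\geq0$. By the Cauchy-Schwarz inequality, a trajectory of $-\operatorname{grad}\Lambda_E$ that starts at $x$ has length at most $\sqrt{t\Lambda_E(x)}$ up to time $t$. As $D$ is complete, the trajectory exists for all $t>0$. Thus $e^{\ii tE}\overline D\subset\overline D$. Also $G\overline D=\overline D$. The product formula now gives $e^{t\zeta}\overline D\subset\overline D$ for all $t\geq0$ and all $\zeta$ in the closed tube $\mathcal T=\fg+\ii\,\cone$.

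Fix a piecewise constant forcing and a time $t$. The matrix $W_\zeta(t)$ is entire in $\zeta$, and it maps $\overline D$ into $\overline D$ when $\zeta\in\mathcal T$. Since $\overline D$ is a compact subset of the open chart $\fp^+$, the function
\[
\Phi(\zeta)=\int f(W_\zeta(t)x)\,d\rho_0(x)
\]
is holomorphic on a neighborhood of $\mathcal T$ and bounded on $\mathcal T$. By independence, $Z(t)=\E\,\Phi(A)$.

{\it Step 2: the points $\zeta_m$ lie in $\mathcal T$.} We take the $\zeta_m$ in \eqref{eq:criterion} distinct and the $q_m$ nonzero. For $Y$ in a dense subset of $\cone^*$, the numbers $\ip Y{\zeta_m}$ are distinct and all $q_m(Y)\ne0$. The exponential polynomial $s\mapsto\hat g(sY)$ is bounded for $s>0$, so none of its exponentials grows. Hence $\ip Y{\operatorname{Im}\zeta_m}\geq0$ on $\cone^*$, which means $\operatorname{Im}\zeta_m\in\cone$.

{\it Step 3: averaging.} Choose an interior point $E_0$ of $\cone$ and a smooth probability density $\chi$ with compact support in $\cone^*$. Put
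\[
\Phi_\varepsilon(\zeta)=\Phi(\zeta+\ii\varepsilon E_0)\int e^{\ii\varepsilon\ip Y\zeta}\chi(Y)\,dY .
\]
These functions are uniformly bounded on $\mathcal T$. On $\fg$, the first factor has bounded derivatives of all orders by Cauchy's estimates, and the second is a Schwartz function. Therefore
\begin{equation}
\Phi_\varepsilon(\zeta)=\int e^{\ii\ip Y\zeta}\psi_\varepsilon(Y)\,dY,\qquad\zeta\in\fg,
\label{eq:PW}
\end{equation}
with a Schwartz function $\psi_\varepsilon$. For $A\in\fg$ and $0\neq E\in\cone$, the function $\lambda\mapsto\Phi_\varepsilon(A+\lambda E)$ is bounded and holomorphic in the upper half-plane, so it has no negative frequencies. Thus $\psi_\varepsilon(Y)=0$ whenever $\ip YE<0$, and $\psi_\varepsilon$ is supported in $\cone^*$. Poisson's formula on the same half-planes extends \eqref{eq:PW} to all $\zeta\in\mathcal T$. There it may be differentiated under the integral in the directions of $\fg$. By Fubini's theorem and \eqref{eq:criterion},
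\[
\E\,\Phi_\varepsilon(A)=\int_{\cone^*}\hat g(Y)\psi_\varepsilon(Y)\,dY=\sum_mq_m(-\ii\partial_\zeta)\Phi_\varepsilon(\zeta_m).
\]
As $\varepsilon\to0$, the function $\Phi_\varepsilon$ tends to $\Phi$ boundedly and pointwise on $\fg$, and uniformly on a complex neighborhood of each $\zeta_m$. This gives \eqref{eq:Z}. Differentiating \eqref{eq:W} in $\zeta$ gives a closed finite linear system for the required derivatives of $W_\zeta$. The identity extends to continuous forcings by approximation, and so it applies under continuous mean-field coupling as well. \qed

\section*{S6. Proof of Theorem~\ref{thm:weak}}

We may take $f$ real. Let the model have dimension $d$. We show that $(\mathrm P_{2d+1})$ holds for forcings of any strength. Section S4 then gives \eqref{eq:criterion}.

Fix the durations in a preparation and in $r$ readouts. Collect the forcing values of the preparation in a vector $p$, and those of the readouts in a vector $q$. Let $\Psi(p,q)\in\R^r$ be the resulting values of $Z$.

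{\it The map $\Psi$ is real analytic.} Since $\ad\fk$ is antisymmetric, $\|e^{\pm t(A+b)}\|\le e^{t(\|A_\fp\|+\|b\|)}$ for $t\ge0$, also for complex $b$. The propagators are therefore entire in $(p,q)$ and locally bounded, uniformly in $A$. By Cauchy's estimates they are locally Lipschitz, again uniformly in $A$. For real $(p,q)$ in a bounded set they lie in one compact subset of $G$. The function $f(\gamma x)$ extends holomorphically in the entries of $\gamma$ to a complex neighborhood of this subset. As $X$ is compact, the neighborhood and a bound on the extension can be chosen independent of $x$. The average $\Psi$ is thus holomorphic near every real point.

{\it Its rank in $p$ is at most $d$.} Suppose all forcing values are smaller than $\varepsilon_0$. Then $\Psi(p,q)$ depends on $p$ only through the model state $z(p)\in\R^d$, which is continuous in $p$. If $\partial_p\Psi$ had rank greater than $d$ at such a point, $\Psi$ would separate all antipodal pairs of a small $d$-sphere centered there. This contradicts the Borsuk-Ulam theorem for $z$. So all minors of size $d+1$ vanish on an open set. By analyticity they vanish for all $(p,q)$.

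{\it Conclusion.} Fix $q$ and suppress it. Let $p(\theta)$ be continuous on the sphere of dimension $2d+1$, and suppose that the odd map $w(\theta)=\Psi(p(\theta))-\Psi(p(-\theta))$ has no zero. The smooth map
\[
(\lambda,p,p')\longmapsto\lambda\big(\Psi(p)-\Psi(p')\big)\in\R^r,\qquad\lambda\in\R,
\]
has rank at most $2d+1$. If $r>2d+1$, Sard's theorem gives a vector outside its image, and no value of $w$ is a multiple of that vector. Project along the vector. This lowers $r$ by one, preserves the rank bound, and leaves $w$ without zeros. Repeating the step yields a continuous odd map without zeros from the sphere of dimension $2d+1$ into a space of dimension at most $2d+1$. The Borsuk-Ulam theorem excludes this. Hence $(\mathrm P_{2d+1})$ holds. \qed

\end{document}
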